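# Label Distribution Learning by Sinkhorn Distance: A Sharp NP-Hardness Threshold for the Excess Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk bound of Zhao and Zhou (2018) for label distribution learning with the Sinkhorn loss contains an additive term $2\log L/\lambda$, where $L$ is the number of labels and $1/\lambda$ is the weight of the entropy. We show that, unless NP = RP, polynomial-time learners cannot improve this term by more than a factor $2+o(1)$. In the problem without features, linear programming attains $(\log L-\log\log L+1)/\lambda$, and exhaustive search removes the term. Attaining $(\log L-3\log\log L-C)/\lambda$ in polynomial time, for an absolute constant $C$, implies NP = RP. Under the randomized exponential time hypothesis, it takes time exponential in $L/\mathrm{polylog}\,L$. The hard costs $M$ are kernel-induced metrics with $\lambda\|M\|_\infty\le 3L^8$. A second construction needs only $\lambda\|M\|_\infty\le(1+\epsilon)\log L$, and shows that it is NP-hard to tell optimal risk at most $\epsilon\log L/\lambda$ from at least $(1-\epsilon)\log L/\lambda$.

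## Introduction

Label distribution learning (LDL) (Geng 2016) asks for a predictor whose output is a probability vector over $L$ labels. When the labels are related through a ground metric $M$, a prediction can be scored by the cost of transporting it to the truth. The LALOT method of Zhao and Zhou (2018) takes this approach. Its analysis uses the *Sinkhorn loss*, which is the transport cost of the entropically regularized plan. For fixed $M$ and $m$ samples, Theorem 5 of that paper bounds the excess risk over a class $\mathcal H$, with probability $1-\delta$, by

$$\frac{2\log L}{\lambda}+\|M\|_\infty\Big(16L\,\mathfrak R_m(\mathcal H)+\sqrt{2\log(1/\delta)/m}\Big),\tag{1}$$

where $\mathfrak R_m$ is Rademacher complexity.

The first term does not decrease with $m$. In their Remark 6, Zhao and Zhou suggest that the bound may be loose. They conjecture that entropy makes the objective more convex and so improves the rate.

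We find that the additive term reflects a computational obstacle. The obstacle appears even without features, when the learner only has to output one probability vector. In that setting the unregularized loss can be minimized by a linear program, so the hardness is caused by the regularization.

Our results are the following.

1) Without features, and assuming NP ≠ RP, the best additive term achievable in polynomial time is $(\log L-\Theta(\log\log L))/\lambda$. Under the randomized exponential time hypothesis, crossing this threshold is nearly as expensive as exhaustive search. The hard instances have four possible label distributions and polynomially bounded $\lambda\|M\|_\infty$.

2) NP-hardness at the leading order $\log L/\lambda$ persists when $\lambda\|M\|_\infty\le(1+\epsilon)\log L$. Since (1) is trivial for $\lambda\|M\|_\infty\le2\log L$, no cap on the costs that leaves (1) informative avoids the hardness.

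3) Unconditionally, the Sinkhorn loss can violate Jensen's inequality by $(1-\epsilon)\log L/\lambda$. To first order this is the largest violation possible.

After reviewing earlier work and notation, we describe the main construction and then prove the upper and lower bounds.

## Related Work

**Learning with transport losses.** Frogner et al. (2015) proved a Rademacher bound for the unregularized loss, and (1) adds an approximation error to a bound of that type. Luise et al. (2018) call the loss studied here the *sharp* Sinkhorn distance. They prove that it is smooth, compute barycenters for it by gradient methods, and give a consistent estimator for label distributions bounded away from zero. So the additive term is already known not to be an obstacle to consistency. Their estimator requires the global minimum of a weighted sum of Sinkhorn losses, which is the problem we prove hard.

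**Entropic approximation.** The standard entropy argument bounds the gap between the Sinkhorn and unregularized costs by $O(\log L/\lambda)$ (Altschuler, Weed, and Rigollet 2017). In the form given by Weed (2018, Proposition 1) it yields $\log L/\lambda$. Our upper bound refines this by the term $-\log\log L$. Weed also uses a bidiagonal chain to show slow convergence in $\lambda$. Our main construction contains a chain of that shape, used to amplify a small change of mass.

**Hardness.** Wasserstein barycenters are NP-hard when the support is free and the dimension grows (Altschuler and Boix-Adserà 2022), or when the support must be sparse (Borgwardt and Patterson 2021). With a fixed support, as here, the problem is a linear program (see Lin et al. 2020). We know of no published hardness result for the fixed-support problem with the sharp Sinkhorn loss.

Our second construction borrows two ideas. The loss is a sum of ratios in the scaling variables, and one heavily weighted alternative can block another, as in hardness proofs for mixed logit assortment problems (Désir, Goyal, and Zhang 2022). The test in Lemma 4 follows the multi-prover covering reductions of Feige (1998).

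## Preliminary

### Notations

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $L\ge3$. We write $\Sigma_L$ for the probability simplex, $H$ for Shannon entropy, and $U(r,c)$ for the nonnegative matrices with row sums $r$ and column sums $c$. Costs are nonnegative, and $\|M\|_\infty$ is the largest entry. Auxiliary costs may be rectangular, with at most $L$ rows and at most $L$ columns.

### Sinkhorn Distance

**Definition 1.** *(Transport Losses)* Let $d_M(r,c)=\min_{P\in U(r,c)}\langle P,M\rangle$, and let

$$P_M(r,c)=\underset{P\in U(r,c)}{\arg\min}\ \langle P,M\rangle-H(P),\qquad S_M(r,c)=\langle P_M(r,c),M\rangle.\tag{2}$$

The Sinkhorn loss is $d_M^\lambda=S_{\lambda M}/\lambda$.

We use three standard facts.

- The plan has the *scaling form* $P_{ij}=u_ie^{-M_{ij}}v_j$ with $u,v\ge0$. Conversely, a probability matrix of this form is the plan between its own marginals (Cuturi 2013).
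- Adding a function of the row to $M$ does not change the plan.
- Program (2) is strongly convex, so the ellipsoid method approximates $S_M(r,c)$ within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ (Grötschel, Lovász, and Schrijver 1988).

**Definition 2.** *(Admissible Cost)* A cost $M$ is admissible if it is a metric and $M_{ij}=K_{ii}+K_{jj}-2K_{ij}$ for some positive semidefinite $K$.

The second condition is the form of cost that LALOT learns.

### Hard Problems

The randomized exponential time hypothesis (rETH), combined with sparsification (Impagliazzo, Paturi, and Zane 2001), says that no randomized algorithm decides 3SAT with $n_0$ clauses in time $2^{o(n_0)}$. We use two forms of the PCP theorem.

**Fact 1.** *(Dinur 2007; Ben-Sasson and Sudan 2008)* For some rational $\gamma\in(0,1)$, a 3SAT formula with $n_0$ clauses can be mapped in polynomial time to one with $n$ clauses, where $n_0\le n\le n_0\log^{O(1)}n_0$ and each clause has three distinct variables. Satisfiable formulas stay satisfiable. If the input is unsatisfiable, no assignment satisfies more than $(1-\gamma)n$ clauses of the output.

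A *projection game* consists of a bipartite graph, two alphabets, and a map $\pi_{\ell w}$ from the left alphabet to the right alphabet for each edge $(\ell,w)$. An assignment $\alpha$ satisfies the edge if $\pi_{\ell w}(\alpha(\ell))=\alpha(w)$.

**Fact 2.** *(Arora et al. 1998; Raz 1998; Feige 1998)* For every $\delta>0$, it is NP-hard to distinguish fully satisfiable projection games from those in which at most a $\delta$ fraction of edges can be satisfied. This holds for biregular graphs whose degrees and alphabet sizes are bounded in terms of $\delta$.

## The Proposed Construction

### Problem Statements

Fix a rational $\lambda>0$. For a distribution $\mathcal P$ on $\Sigma_L$, the risk of a prediction $r\in\Sigma_L$ is $R(r)=\mathbb E_{y\sim\mathcal P}\,d_M^\lambda(r,y)$. A learner is a randomized algorithm that receives $M$ and $m$ independent samples, and returns $\hat r\in\Sigma_L$. Inputs are rational, and $\nu$ denotes their total length.

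**Definition 3.** *(Additive Term)* A learner has additive term $\beta(L)$ if there are constants $c_1,c_2>0$ such that, for all admissible $M$, all $\mathcal P$ and all $m$, with probability at least $2/3$,

$$R(\hat r)\le\min_{r\in\Sigma_L}R(r)+\frac{\beta(L)}{\lambda}+\|M\|_\infty\frac{L^{c_1}}{m^{c_2}}.\tag{3}$$

The last term allows any polynomial rate, fast or slow. The constructions below take $\lambda=1$. For other $\lambda$, divide the cost by $\lambda$.

### A Transport Problem Encoding a Formula

Take a formula from Fact 1, with $n$ large, and set

$$T=\lceil\log^2n\rceil,\qquad\theta=\lfloor\log n-\log\log n\rfloor .$$

The row set $I$ is partitioned into groups, each with a quota. Here $\deg x$ is the number of clauses containing the variable $x$.

| Group of rows | Quota |
|---|---|
| the two *literal* rows $(x,0),(x,1)$, for each variable $x$ | $7\deg x$ |
| a single *spare* row | $(1-\gamma)n$ |
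| a single *chain* row $a_{t,z}$, for each $t\in[T]$, $z\in[n]$ | $\gamma$ |

The column set $J$ carries the following masses.

| Column | Mass |
|---|---|
| a *test* column for each clause and each of its seven satisfying assignments | $1$ |
| a single *overflow* column | $(15-\gamma)n$ |
| a *chain* column $b_{t,z}$, for each $t\in[T]$, $z\in[n]$ | $\gamma$ |

Both tables sum to $Z=(22-\gamma+\gamma T)n$. Let $c$ be the vector of column masses divided by $Z$. Call a distribution $r$ on $I$ *balanced* if each group has mass equal to its quota divided by $Z$. The literal and spare rows are the *core* rows. We write $a_t$ and $b_t$ for the blocks with first index $t$.

The cost $A$ is zero on these pairs:

- a literal row $(x,e)$ and a test column that sets $x=1-e$;
- the spare row, or a row of $a_1$, and any test column;
- a core row and either the overflow column or a column of $b_T$;
- $a_{t+1,z}$ and $b_{t,z}$, for $t<T$.

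It equals $\theta$ on all pairs $(a_{t,z},b_{t,z'})$. Every other pair is *forbidden* and costs $L^2$, where $L$ is the final number of labels, fixed below.

A row of $a_t$ with $t\ge2$ thus has two options. It can use one free edge, or spread over $n$ edges of cost $\theta$. Because $\theta<\log n$, entropy favors the expensive option. A satisfying assignment, however, creates a shortage at the test columns that only $a_1$ can fill. This pushes the whole chain onto its free edges.

### The Ground Metric

Let $J_1,J_2,J_3$ be copies of $J$, carrying copies $c^1,c^2,c^3$ of $c$. Let $J_0$ have one element for each group, and let $c^0$ be the normalized quotas on $J_0$. The label set is $I\sqcup J_0\sqcup J_1\sqcup J_2\sqcup J_3$. Hence

$$L=\Theta(n\log^2n),\qquad\theta=\log L-3\log\log L+O(1).\tag{4}$$

The distribution $\mathcal P$ gives probability $w_0=1/L$ to $c^0$, and $w_k=(1-w_0)/3$ to $c^k$ for $k=1,2,3$.

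Define a symmetric matrix $B$ as follows. On $I\times J_k$ for $k\ge1$, it equals $A$. On $I\times J_0$, it is $0$ if the row belongs to the group and $L^5$ otherwise. Outside these blocks and their transposes it is zero.

Put $\phi_i=0\in\mathbb R^4$ for $i\in I$, and let $\phi$ send $J_0,\dots,J_3$ to the four standard basis vectors. The ground metric is

$$M_{ij}=M'_{ij}+L^8\|\phi_i-\phi_j\|_2^2,\qquad M'_{ij}=B_{ij}+L^6\,\mathbf 1_{i\ne j}.\tag{5}$$

The target $c^0$ will force predictions to be balanced, and the term in $\phi$ will keep them supported on $I$.

## Theoretical Results

### Properties of the Entropic Plan

The first lemma is a quantitative form of the sign argument used to prove uniqueness of matrix scalings (see Pukelsheim 2014). We claim no novelty for it.

**Lemma 1.** *For every cost, $\|P_M(r,c)-P_M(r',c)\|_1\le L\|r-r'\|_1$. Hence $S_M(\cdot,c)$ is $L\|M\|_\infty$-Lipschitz in $\ell_1$.*

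*Proof.* Let the plans $P,P'$ have scalings $(u,v)$ and $(u',v')$. Discard rows and columns that are empty in both. Give row $i$ the height $u_i/u_i'\in[0,\infty]$, and column $j$ the height $v_j'/v_j$.

View $P-P'$ as a flow, with positive entries directed from row to column. By the scaling form it runs strictly downhill, so it is acyclic. It therefore decomposes into row-to-row paths of total weight $\|r-r'\|_1/2$. Each path has at most $2L$ edges. □

**Lemma 2.** *If $d_A(r,c)=0$ for a cost $A$, then $P=P_A(r,c)$ satisfies $P_{ij}\le L^2e^{-A_{ij}/L}$ for all $i,j$.*

*Proof.* Discard empty rows and columns, and assume $A_{ij}>0$. Let $Q\in U(r,c)$ have zero cost, so $Q_{ij}=0$. The circulation $P-Q$ is a sum of at most $L^2$ simple cycles that agree with it in sign. One of them passes through $(i,j)$ with weight $w\ge P_{ij}/L^2$.

This cycle alternates between positive edges, on which $P\ge w$, and negative edges, which lie in the support of $Q$ and have zero cost. There are at most $L$ of each. The scalings cancel around the cycle, so

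$$w^L\le\prod_{e\text{ positive}}P_e=\exp\Big(-\sum_{e\text{ positive}}A_e\Big)\prod_{e\text{ negative}}P_e\le e^{-A_{ij}}.\qquad\square$$

### Upper Bounds

**Theorem 1.** *Let $\beta^+(L)=\log L-\log\log L+1$.*

*(a) For every cost and all $r,c$, we have $0\le d_M^\lambda(r,c)-d_M(r,c)\le\beta^+(L)/\lambda$.*

*(b) Some polynomial-time learner has additive term $\beta^+(L)$.*

*(c) Some learner with running time $\nu^{O(L)}$ has additive term $0$.*

*Proof.* (a) The lower bound is immediate. For the upper bound take $\lambda=1$ and discard empty rows and columns. Let $P=P_M(r,c)$, and let $Q$ be a vertex of $U(r,c)$ attaining $d_M(r,c)$. The scaling form gives $\langle P-Q,M+\log P\rangle=0$, that is,

$$\langle P-Q,M\rangle=H(P)-H(Q)-\mathrm{KL}(Q\|P).$$

The support of $Q$ is a forest in the bipartite graph of rows and columns. Let $a>0$ be its mass under $P$. Then $\mathrm{KL}(Q\|P)\ge\log(1/a)$.

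Root each tree. Every edge joins either a row to its parent or a column to its parent. By symmetry, assume that edges of the first kind have $P$-mass at least $a/2$. Under $P$, the column can then be guessed from the row with probability at least $a/2$. Fano's inequality gives

$$H(P)\le H(r)+\log2+(1-a/2)\log L.$$

Since $H(Q)\ge H(r)$,

$$\langle P-Q,M\rangle\le\log(2L)+\log a-\tfrac a2\log L\le\log L-\log\log L+\log4-1,$$

where the last step maximizes over $a>0$.

(b) Minimize the empirical average of $d_M(r,y)$, which is a linear program. This loss lies in $[0,\|M\|_\infty]$ and is $\|M\|_\infty$-Lipschitz in $\ell_1$. The points of $\Sigma_L$ with denominator $m$ form an $L/m$-net of size at most $(m+1)^L$. By Hoeffding's inequality on this net, with probability $2/3$ the excess unregularized risk is

$$\|M\|_\infty\cdot O\Big(\sqrt{L\log(m+1)/m}+L/m\Big).$$

By (a), the excess Sinkhorn risk is larger by at most $\beta^+(L)/\lambda$.

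(c) Minimize the empirical Sinkhorn risk over the same net, to accuracy $\|M\|_\infty/m$. By Lemma 1, restricting to the net costs at most $L^2\|M\|_\infty/m$. Hoeffding's inequality applies as before. □

**Remark 1.** Part (a) converts any excess risk bound for the unregularized loss, with or without features, into one for the Sinkhorn loss. The gradient used by LALOT is that of the optimal *value* of the regularized program. That value differs from $d_M^\lambda(r,y)$ by $H(P)/\lambda$, and $H(y)\le H(P)\le H(y)+\log L$. A minimizer of its expectation therefore has excess Sinkhorn risk at most $\log L/\lambda$, which matches the lower bounds below to first order.

### Analysis of the Construction

**Lemma 3.** *For large $n$, the cost $A$ and target $c$ of the construction have the following properties.*

*(a) If the formula is satisfiable, some balanced $r$ has $S_A(r,c)\le1$.*

*(b) If no assignment satisfies more than $(1-\gamma)n$ clauses, every balanced $r$ has $S_A(r,c)\ge\theta-O(1)$.*

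*Proof.* For an assignment $\alpha$, let $r^\alpha$ be the balanced vector that puts the quota of each variable $x$ on $(x,\alpha(x))$. Call a test column *exposed* if it agrees with $\alpha$. There is one exposed column for each satisfied clause.

An exposed column has no free edge to a literal row of positive mass. Every other test column has one. Since $x$ occurs in $7\deg x$ test columns, the literal rows can fill all unexposed test columns at no cost. We describe plans in the units of the tables.

(a) Let $\alpha$ be satisfying and $r=r^\alpha$. Fill the $6n$ unexposed columns from the literals, and the $n$ exposed columns from the spare row and $a_1$. Send $a_{t+1,z}$ to $b_{t,z}$. The remaining literal mass $15n$ fills the overflow column and $b_T$. This shows that $d_A(r,c)=0$.

By Lemma 2, the plan $P=P_A(r,c)$ has forbidden mass $\xi\le L^4e^{-L}$. Let $p=\gamma n/Z$ be the mass of a block, and let $\mu_t$ be the mass that $P$ sends from $a_t$ to $b_t$.

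The mass of the exposed columns exceeds that of the spare row by $p$. So they receive at least $p-\xi$ from $a_1$, and $\mu_1\le\xi$. For $t<T$, the block $b_t$ receives at least $p-\mu_t-\xi$ from $a_{t+1}$, so $\mu_{t+1}\le\mu_t+\xi$. Thus $\mu_t\le t\xi$ for all $t$, and

$$S_A(r,c)\le(\theta T^2+L^2)\,\xi\le1.$$

(b) We first build a comparison plan for each $r^\alpha$. At most $(1-\gamma)n$ columns are exposed, so the spare row can fill them. Fill the other test columns from the literals, and send the remaining core mass to the overflow column. Spread each $a_{t,z}$ uniformly over $b_t$.

Every balanced $r$ is a convex combination of the $r^\alpha$. The same combination of plans gives $Q\in U(r,c)$ in which core rows pay nothing and chain rows are spread uniformly.

For a plan in $U(r,c)$ whose row $i$ has conditional distribution $\pi_i$, the objective (2) equals $\Phi-H(r)$, where

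$$\Phi=\sum_ir_i\big(\langle\pi_i,A_{i\cdot}\rangle-H(\pi_i)\big).$$

Put $\Gamma=\log n-\theta\ge\log\log n$. Call the rows of $a_2,\dots,a_T$ *inner*. The other rows have total mass $\eta=22n/Z=O(\log^{-2}n)$. In $Q$, chain rows contribute $-\Gamma$ per unit mass and core rows contribute at most $0$. Hence $\Phi(Q)\le-(1-\eta)\Gamma$.

Now consider $P=P_A(r,c)$. An inner row has one free entry and $n$ entries of cost $\theta$, and the rest are forbidden. Let $\zeta_i$ be the conditional probability of the free entry. Apply the inequality $\langle\pi,f\rangle-H(\pi)\ge-\log\sum_je^{-f_j}$ to the costs of this row, with the free entry lowered to $-1$. This gives

$$\langle\pi_i,A_{i\cdot}\rangle-H(\pi_i)-\zeta_i\ge-\log\big(e+e^\Gamma+Le^{-L^2}\big)\ge-\Gamma-3e^{-\Gamma}.$$

Every other row contributes at least $-\log L$ per unit mass. Let $\zeta=\sum_{i\text{ inner}}r_i\zeta_i$. From $\Phi(P)\le\Phi(Q)$ we obtain

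$$\zeta\le3e^{-\Gamma}+\eta\log L=O(1/\log n).$$

All remaining mass of the inner rows pays at least $\theta$. Therefore $S_A(r,c)\ge\theta(1-\eta-\zeta)\ge\theta-O(1)$. □

**Theorem 2.** *Let $\lambda=1$. There are a constant $C_0$ and a polynomial-time map taking a 3SAT formula with $n_0$ clauses, for large $n_0$, to an integer admissible cost $M$, a distribution $\mathcal P$ with four atoms, and a number $\tau$. They satisfy $n_0\le L\le n_0\log^{O(1)}n_0$ and $\|M\|_\infty\le3L^8$, and:*

- *if the formula is satisfiable, then $\min_rR(r)\le\tau$;*
- *otherwise, $\min_rR(r)\ge\tau+\log L-3\log\log L-C_0$.*

*Proof.* Apply Fact 1, use the cost (5), and set $\tau=L^8+L^6+2$.

*Admissibility.* The off-diagonal entries of $M'$ lie in $[L^6,2L^6]$, so $M'$ is a metric. It is induced by the kernel $(L^6\,\mathrm{Id}-B)/2$, which is positive semidefinite because $\|B\|_{\rm op}\le L\cdot L^5$. The remaining term of (5) is a squared Euclidean distance. It also equals $L^8\|\phi_i-\phi_j\|_1$, so it is a pseudometric. Hence $M$ is admissible.

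*Restriction to $I$.* On the support of $c^k$, the term in $\phi$ depends only on the row, so it does not affect the plan. With $\mu=1-r(I)$,

$$R(r)=\sum_kw_kS_{M'}(r,c^k)+L^8\sum_kw_k\big(1+\mu-2r(J_k)\big).$$

Every $w_k$ is at most $1/3$, so the last sum is at least $1+\mu/3$. It equals $1$ when $\mu=0$. Moving the mass outside $I$ onto $I$ therefore lowers the second term by at least $L^8\mu/3$. By Lemma 1 it raises the first by at most $4L^7\mu$.

We may thus assume that $r$ is supported on $I$. In that case

$$R(r)=L^8+L^6+(1-1/L)\,S_A(r,c)+S_B(r,c^0)/L.\tag{6}$$

*Satisfiable case.* Take $r$ from Lemma 3(a). It is balanced, so $d_B(r,c^0)=0$, and Theorem 1(a) gives $S_B(r,c^0)\le\log L$ for large $L$. By (6), $R(r)\le\tau$.

*Unsatisfiable case.* Let $\delta$ be the total variation distance between the group masses of $r$ and $c^0$. Any plan between $r$ and $c^0$ sends mass at least $\delta$ to a wrong group, so the last term of (6) is at least $L^4\delta$.

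Adjusting the mass within each group gives a balanced $r'$ with $\|r-r'\|_1=2\delta$. By Lemma 1, $S_A(r,c)\ge S_A(r',c)-2L^3\delta$. Since $L^4\ge2L^3$, Lemma 3(b) yields $R(r)\ge\tau+\theta-O(1)$. Equation (4) finishes the proof. □

### Costs of Logarithmic Size

Theorem 2 enforces constraints through large penalties. We now give a different reduction that needs none. A *test* on a finite set $V$ is a pair $(A_j,B_j)$ of disjoint subsets. A set $X\subseteq V$ *passes* the test if it meets $A_j$ and avoids $B_j$.

**Lemma 4.** *For every integer $g\ge2$ there is a constant $\Delta$ for which the following is NP-hard. The input is a list of tests, each involving at most $\Delta$ elements, with each element in at most $\Delta$ tests. The task is to distinguish whether some $X$ passes at least a $1-1/g$ fraction of the tests, or every $X$ passes at most a $1/g$ fraction.*

*Proof.* Take a game from Fact 2 with $\delta=1/(8g^2)$, and put $k=2g^2$. Let $V$ consist of the pairs of a left vertex and a left symbol.

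Choose a uniform right vertex $w$ and independent uniform neighbors $\ell_0,\dots,\ell_k$. Choose a uniform map from the right alphabet to $[g]$, and let $Y$ be the preimage of $1$. Define

$$B_j=\{(\ell_i,a):1\le i\le k,\ \pi_{\ell_iw}(a)\in Y\},\qquad A_j=\{(\ell_0,a):a\text{ a left symbol}\}\setminus B_j.$$

List one test for each outcome $j$. The outcomes are equally likely by regularity. Bounded degrees and alphabets give the constant $\Delta$.

If $\alpha$ satisfies the game, then $X=\{(\ell,\alpha(\ell))\}$ passes whenever $\alpha(w)\notin Y$. This has probability $1-1/g$.

Suppose instead that at most a $\delta$ fraction of edges can be satisfied, and fix $X$. For each left vertex that occurs in $X$, select one of its symbols in $X$. Given $w$, let $p_b$ be the fraction of neighbors whose selected symbol projects to $b$. Put $p=\sum_bp_b$ and $p^*=\max_bp_b$. Assigning a maximizing $b$ to each $w$ shows that $\mathbb E_w\,p^*\le\delta$.

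To pass, $\ell_0$ must occur in $X$, and no selected symbol of $\ell_1,\dots,\ell_k$ may project into $Y$. Given $w$, this has probability $p\,\mathbb E(1-p_Y)^k$, where $p_Y=\sum_{b\in Y}p_b$.

Assume $p>0$. The variable $p_Y$ has mean $p/g$ and variance at most $pp^*/g$. By Chebyshev's inequality, $\Pr[p_Y<p/(2g)]\le4gp^*/p$. The passing probability given $w$ is therefore at most

$$4gp^*+pe^{-kp/(2g)}\le4gp^*+g/k.$$

Its average over $w$ is at most $4g\delta+g/k=1/g$. □

**Theorem 3.** *Let $\lambda=1$ and fix $\epsilon\in(0,1/2)$. Given an integer admissible cost with $\|M\|_\infty\le(1+\epsilon)\log L$, and a uniform distribution $\mathcal P$ on $O(1/\epsilon)$ targets, it is NP-hard to distinguish*

$$\min_rR(r)\le\epsilon\log L\qquad\text{from}\qquad\min_rR(r)\ge(1-\epsilon)\log L.$$

*Proof.* Take $g=\lceil8/\epsilon\rceil$ and tests $(A_j,B_j)_{j\in J}$ from Lemma 4. The set of *types* is $\mathcal T=V\sqcup(J\times[g])$. Put $\kappa=\lceil\log|\mathcal T|\rceil$ and $N=e^\kappa$, so that $N\ge|\mathcal T|\ge g$. For a large integer constant $s$, put $q=\lceil N^{s+1}\rceil$.

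The labels are the pairs $(t,z)\in\mathcal T\times[q]$, and we call $z$ the *color*. Their number is polynomial in the input size, and

$$(s+1)\kappa\le\log L\le(s+3)\kappa.\tag{7}$$

The labels with type in $J\times\{k\}$ form *copy* $k$. The target $c^k$ is uniform on copy $k$, and $\mathcal P$ is uniform on $c^1,\dots,c^g$.

*The cost.* Distribute weighted tokens as follows.

- For each color, one token of weight $s\kappa$ is held by all labels of that color.
- For each $j,k,z$ and $i\in A_j$, one token of weight $3\kappa$ is held by $(i,z)$ and $((j,k),z)$.
- For each $j,k$ and $i\in B_j$, one token of weight $7\kappa$ is held by all labels of types $i$ and $(j,k)$.
- Each label has a private token, of positive weight, that brings its total to $D=(s+7g\Delta+1)\kappa$.

Let $\sigma_{xy}$ be the weight shared by labels $x$ and $y$, and set $M_{xy}=D-\sigma_{xy}$. This is half the weighted Hamming distance between their token sets, so $M$ is admissible. Pairs of equal color cost at most $D-s\kappa$. Pairs of different colors cost between $s\kappa$ and $D$.

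By the scaling form, the row of an entropic plan, given the column $y$, has distribution proportional to $u_xe^{\sigma_{xy}}$. For $y=((j,k),z)$ and $x=(t,z')$ outside copy $k$,

$$e^{\sigma_{xy}}=\begin{cases}N^s\alpha_t\omega_t&\text{if }z'=z,\\ \omega_t&\text{if }z'\ne z.\end{cases}\tag{8}$$

Here $\alpha_t=N^3$ for $t\in A_j$ and $\omega_t=N^7$ for $t\in B_j$, and both are $1$ otherwise.

*Completeness.* Let $X$ pass a $1-1/g$ fraction of the tests. Take $u$ to be the indicator of $X\times[q]$, and scale the columns to have marginal $c^k$. The resulting row marginal $r$ does not depend on $k$, and the matrix is $P_M(r,c^k)$.

Consider a column of a passed test. By (8), rows of the same color have total weight at least $N^{s+3}$. Rows of other colors have total weight $|X|(q-1)\le N^{s+2}$. So the colors differ with conditional probability at most $1/N\le1/g$. Hence, for every $k$,

$$S_M(r,c^k)\le D-s\kappa+2D/g.\tag{9}$$

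*Soundness.* Suppose every set passes at most a $1/g$ fraction of the tests. Fix any $r\in\Sigma_L$ and any $k$, and let $u$ be the row scaling of $P_M(r,c^k)$. We bound the mass of equal-color pairs whose row is outside copy $k$.

This mass is zero if $u$ vanishes outside copy $k$. Otherwise put $\bar u_t=\sum_zu_{(t,z)}$, and normalize so that $\sum_t\bar u_t=1$. Here and below, $t$ ranges over types outside copy $k$.

In column $((j,k),z)$, the total weight of all rows is at least $\sum_t\bar u_t\omega_t$. The rows in question have weight $N^s\sum_tu_{(t,z)}\alpha_t\omega_t$. Averaged over $z$, their conditional probability is therefore at most

$$\frac{N^s}{q}\cdot\frac{\sum_t\bar u_t\alpha_t\omega_t}{\sum_t\bar u_t\omega_t}\le\frac1N+\frac{N^2\,\bar u(A_j)}{\max\{1,\,N^7\bar u(B_j)\}}.\tag{10}$$

The inequality uses that $A_j$ and $B_j$ are disjoint.

Let $X=\{i\in V:\bar u_i\ge N^{-4}\}$. If $X$ misses $A_j$, then $\bar u(A_j)\le N^{-3}$. If $X$ meets $B_j$, the last denominator is at least $N^3$. So (10) is at most $2/N$ for every test that $X$ fails.

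The total equal-color mass is thus at most $r(\text{copy }k)+1/g+2/N$. The copies are disjoint, so averaging over $k$ gives

$$R(r)\ge(1-4/g)\,s\kappa.\tag{11}$$

By (7), both $D/\log L$ and $s\kappa/\log L$ tend to $1$ as $s\to\infty$, uniformly over instances. For a large enough constant $s$, the theorem follows from (9) and (11). □

The same construction addresses the conjectured convexity without any complexity assumption.

**Corollary 1.** *For every $\lambda>0$ and $\epsilon\in(0,1/2)$, there are a number of labels $L$, an admissible cost $M$, a target $c$, and predictions $r^1,\dots,r^g$ with mean $\bar r$, such that*

$$\max_i d_M^\lambda(r^i,c)\le\epsilon\,\frac{\log L}{\lambda},\qquad d_M^\lambda(\bar r,c)\ge(1-\epsilon)\frac{\log L}{\lambda}.$$

*Proof.* By scaling, take $\lambda=1$. Use the construction above with $V=J=[g]$, $B_j=\{j\}$, $A_j=V\setminus\{j\}$ and $c=c^1$. Each singleton $\{i\}$ passes a $1-1/g$ fraction of the tests, so it yields a prediction $r^i$ satisfying (9). By symmetry, $r^i$ is uniform on $\{i\}\times[q]$.

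The mean $\bar r$ is uniform on $V\times[q]$. Again by symmetry, it is the row marginal produced by a scaling $u$ that is constant on this set. The corresponding set $X$ is $V$, which passes no test. By (10), $S_M(\bar r,c)\ge(1-2/N)s\kappa$. □

Since $d_M(\cdot,c)$ is convex, Theorem 1(a) shows that Jensen's inequality can never fail by more than $\beta^+(L)/\lambda$.

### The Risk Lower Bound

**Theorem 4.** *Fix a rational $\lambda>0$. There are absolute constants $C,C'$ with the following properties.*

*(a) Suppose a learner has additive term at most $\log L-3\log\log L-C$ for all large $L$, even if only on costs with $\lambda\|M\|_\infty\le3L^8$. If it runs in polynomial time, then NP = RP. If it runs in time $\nu^{O(1)+L/\log^{C'}L}$, then rETH fails.*

*(b) Fix $\epsilon\in(0,1)$. Suppose a polynomial-time learner has additive term at most $(1-\epsilon)\log L$ for all large $L$, even if only on costs with $\lambda\|M\|_\infty\le(1+\epsilon)\log L$. Then NP = RP.*

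*Proof.* (a) Let $C=C_0+3$ and $G=\log L-3\log\log L-C_0$. Given a formula, build the instance of Theorem 2 and divide its cost by $\lambda$. Choose $m=L^{O(1)}$ so that the last term of (3) is at most $1/\lambda$.

Draw $m$ samples from the known distribution $\mathcal P$, which fair coins can do with negligible error. Run the learner, and compute $\lambda R(\hat r)$ within $1/2$. Accept if the result is at most $\tau+G-1$.

For a satisfiable formula, (3) gives $\lambda R(\hat r)\le\tau+G-2$, so we accept with probability above $1/2$. For an unsatisfiable formula, every prediction has $\lambda R\ge\tau+G$, so we never accept. This proves the first claim.

For the second, note that $\nu=L^{O(1)}$ and $L\le n_0\log^{O(1)}n_0$. When $C'$ is large, the whole procedure takes time $2^{o(n_0)}$.

(b) Repeat the argument with Theorem 3 at parameter $\epsilon/4$. Its gap is $(1-\epsilon/2)\log L$, which exceeds the additive term by more than $3$ for large $L$. □

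**Remark 2.** The lower bounds apply to the linear softmax model used by LALOT. Take the constant feature $x=1$ and weights bounded in absolute value by $12\log L$. This class contains every prediction with entries at least $L^{-12}$. By Lemma 1, its best risk on our instances is within $o(1)/\lambda$ of the unrestricted optimum.

Its Rademacher complexity is $L^{O(1)}/\sqrt m$, so a bound of the shape (1) has the shape (3) on these instances. The proof of Theorem 4 then applies, with $C$ increased by one. It also covers improper learners, because any hypothesis evaluated at the single input is a point of $\Sigma_L$.

**Remark 3.** In particular, unless NP = RP, no polynomial-time learner has excess Sinkhorn risk $\|M\|_\infty L^{O(1)}m^{-a}$ on all admissible costs, for any $a>0$. Without features, the proof of Theorem 1(b) gives such a rate for the unregularized loss.

## Conclusion

We have determined, up to the constant in the second-order term and assuming NP ≠ RP, how far efficient learners can reduce the additive term in the Sinkhorn risk bound for the problem without features. The threshold is $(\log L-\Theta(\log\log L))/\lambda$. Above it a linear program suffices. Below it, under rETH, the running time is exponential in $L$ up to logarithmic factors in the exponent.

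Two questions remain. The coefficient of $\log\log L$ lies between $1$ and $3$, and we have not determined it. Our lower bounds are also worst-case statements with $\lambda\|M\|_\infty$ at least of order $\log L$, and they leave open the complexity when this quantity is bounded.
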